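# One-Pass Low-Rank Approximation with Memory Polylogarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider summarizing an arbitrary stream of $d$-dimensional points, in one pass, by a subspace whose reconstruction error is within a factor $1+\varepsilon$ of that of offline rank-$k$ PCA. When the subspace must have dimension $k$, memory of order $dk/\varepsilon$ is known to be necessary. Existing algorithms that allow a larger dimension also use memory polynomial in $1/\varepsilon$. We show that this dependence can be reduced exponentially. Our algorithm outputs a subspace of dimension $\ell=O(k\log^3(1/\varepsilon)\log\log(1/\varepsilon))$ and stores only $O(\ell)$ vectors. It needs no eigengap, no random order and no knowledge of the length or scale of the stream. In particular, $dk\,\mathrm{polylog}(d)$ memory suffices to do at least as well as offline rank-$k$ PCA. The algorithm is a cascade of Oja updates with random complex step sizes, and it also yields an online embedding with the same memory. Finally, we prove that deterministic algorithms need $\Omega(dk/\varepsilon)$ bits even with a much larger output dimension.

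## 1 Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$, principal component analysis (PCA) finds the $k$-dimensional subspace with the smallest sum of squared distances to the points. Call this smallest sum $\mathrm{OPT}_k$. We ask how much memory is needed to reach error $(1+\varepsilon)\mathrm{OPT}_k$ when the points are seen once, in an arbitrary order.

Small values of $\varepsilon$ matter in high dimensions. If the data have $k$ signal directions whose variance is a constant multiple of an isotropic noise level, then every subspace has error $(1+O(k/d))\mathrm{OPT}_k$. The guarantee becomes informative only at $\varepsilon\approx k/d$, where a memory of $dk/\varepsilon$ is as large as the covariance matrix.

Two lines of work handle arbitrary streams. The first outputs exactly $k$ dimensions. Frequent Directions does so with $O(dk/\varepsilon)$ numbers (Liberty, 2013; Ghashami et al., 2016). Woodruff (2014) showed that $\Omega(dk/\varepsilon)$ bits are necessary when $d$ is large compared with $k/\varepsilon$, even with randomization. That lower bound relies on the output having dimension $k$.

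The second line, online PCA, allows $\ell>k$ dimensions but must embed each point when it arrives. Boutsidis et al. (2015) obtained an additive guarantee with $\ell=k\,\mathrm{poly}(1/\varepsilon)$, and Karnin and Liberty (2015) treated the spectral norm. Bhaskara et al. (2019) and Braverman et al. (2020) obtained relative error with $k/\varepsilon^2$ dimensions, times logarithms of the length and condition number of the stream. All of these algorithms store a number of vectors polynomial in $1/\varepsilon$.

Methods with memory close to $dk$ are mostly based on the update of Oja (1982). Their guarantees for the final subspace require independent samples (Li et al., 2016; Jain et al., 2016) or a large ratio between the top two eigenvalues (Price and Xun, 2024). Buzaglo et al. (2026) recently obtained nearly optimal regret on arbitrary streams with $O(dk)$ memory. Regret evaluates a different subspace at each point, however, and does not provide one subspace that fits the whole stream.

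These results leave open whether memory polynomial in $1/\varepsilon$ is needed once the output may have more than $k$ dimensions. We settle this for both randomized and deterministic algorithms. In Section 3 we give a randomized algorithm whose memory, output dimension and update time are all polylogarithmic in $1/\varepsilon$. In Section 4 we turn it into an online embedding. In Section 5 we show that extra dimensions do not help deterministic algorithms. Table 1 summarizes the comparison.

| Result | Output dimension | Memory |
|---|---|---|
| Ghashami et al. (2016) | $k$ | $O(dk/\varepsilon)$ numbers |
| Woodruff (2014), randomized | $k$ | $\Omega(dk/\varepsilon)$ bits |
| Theorem 3, deterministic | any $\ell$ from $k$ to $\Theta(\varepsilon d)$ | $\Omega(dk/\varepsilon)$ bits |
| Theorem 1, randomized | $\ell=O(k\log^3\frac1\varepsilon\log\log\frac1\varepsilon)$ | $O(d\ell)$ numbers |

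*Table 1: Reaching error $(1+\varepsilon)\mathrm{OPT}_k$ in one pass over an arbitrary stream.*

Our proof uses several earlier ideas. Viewing Oja's iterate as an unnormalized matrix product is common in the stochastic setting (Li et al., 2016; Jain et al., 2016). Price and Xun (2024) used the growth of this iterate as a certificate on arbitrary streams. Buzaglo et al. (2026) studied minors of the product as analytic functions of the step size, in order to analyze a random real step. We use the same minors, together with a level-set argument of Domar (1957). The new ingredients are to run the update at a complex step, to convert its growth into variance that can be subtracted from the stream exactly, and to repeat this subtraction many times within one pass.

## 2 Preliminaries

Let $X=[x_1,\dots,x_n]$ and $A=XX^\top$. For a subspace $V\subseteq\mathbb R^d$ with orthogonal projection $\Pi_V$, let $\mathrm{err}(V)=\|X-\Pi_VX\|_F^2$. We write $z^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or spectral norm. The *covariance* of a sequence $z_1,z_2,\ldots\in\mathbb C^d$ is $\sum_tz_tz_t^*$.

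For a Hermitian matrix $M\succeq0$, let $\|M\|_{(k)}$ be the sum of its $k$ largest eigenvalues. This quantity is subadditive, and $\mathrm{OPT}_k=\operatorname{tr}A-\|A\|_{(k)}$. We take $d\ge4k$, as otherwise we can output $\mathbb R^d$. For $\varepsilon\in(0,1)$ we set
$$q=\lceil\log_2(32/\varepsilon)\rceil\ge6 .$$

**Assumption 1.** The stream is fixed independently of the random choices of the algorithm.

Our algorithm keeps a low-rank part $S$ of $A$ and discards the rest. We measure its progress by the *deficit*
$$\Delta(S)=\operatorname{tr}(A-S)-\mathrm{OPT}_k=\|A\|_{(k)}-\operatorname{tr}S .$$

**Lemma 1.** Let $S$ be Hermitian with $0\preceq S\preceq A$.

1. $\Delta(S)\le\|A-S\|_{(k)}$.
2. If $V$ contains the real and imaginary parts of all vectors in the range of $S$, then $\mathrm{err}(V)\le\mathrm{OPT}_k+\Delta(S)$.

*Proof.* The first claim follows from $\|A\|_{(k)}\le\operatorname{tr}S+\|A-S\|_{(k)}$. For the second, $(I-\Pi_V)S=0$, so $\mathrm{err}(V)=\operatorname{tr}((I-\Pi_V)(A-S))\le\operatorname{tr}(A-S)$. ∎

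Thus a large deficit forces the discarded part to have large top eigenvalues. To reduce the deficit we need not find the corresponding eigenvectors, since variance retained in any direction counts equally.

## 3 A Cascade of Oja Updates

The building block is the *unit* of Algorithm 1. It retains one vector $c$, and for each vector it receives, it passes one vector on.

> **Algorithm 1: Unit of scale $\kappa$**
>
> *Initialization.* Let $r=8qk/\kappa$, $c=0\in\mathbb C^d$ and $\omega=0$. Independently draw $g$ uniformly from $\{\pm1\}^d$, $\beta$ uniformly from $[-2r,2r]$, and $\alpha$ from $[r/(16q),2r]$ with density $1/(\alpha\ln(32q))$. Let $\eta=\alpha+i\beta$.
>
> *On receiving $z\in\mathbb C^d$:*
> 1. If the unit is frozen or $z=0$, pass on $z$ and return.
> 2. Let $y=\dfrac{e^{\eta\|z\|^2}-1}{\eta\|z\|^2}\,z^*(g+\eta\omega c)$ and $\omega'=\sqrt{\omega^2+|y|^2}$.
> 3. If $\omega'=0$, pass on $z$ and return.
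> 4. Pass on $(\omega z-\bar yc)/\omega'$.
> 5. Set $c\leftarrow(\omega c+yz)/\omega'$ and then $\omega\leftarrow\omega'$.
> 6. If $\|c\|^2\ge\alpha/|\eta|^2$, freeze the unit.

For $j\in\mathbb Z$, *bank $j$* is a chain of
$$p=\lceil10^5\,kq^2\ln(32q)\rceil$$
independent units of scale $2^j$, each feeding the next. Algorithm 2 runs Frequent Directions at constant accuracy and sends whatever it discards through $q-2$ banks.

> **Algorithm 2: Cascade**
>
> Start with an empty matrix $Z$, no banks, and $F=0$. For each data point $x$:
> 1. Append $x$ to $Z$ as a column. If $Z$ has fewer than $4k$ columns, go to the next point.
> 2. Compute the top $4k$ eigenpairs $(\lambda_i,u_i)$ of $ZZ^\top$, and let $\theta=\lambda_{2k}$. Replace the columns of $Z$ by $\sqrt{\lambda_i-\theta}\,u_i$ for $i<2k$.
> 3. For each nonzero *emitted* vector $z=\sqrt{\min(\lambda_i,\theta)}\,u_i$, where $i\le4k$:
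>    - Set $F\leftarrow F+\|z\|^2$.
>    - Call $j$ *active* if $2^j<F\le2^{j+q-2}$. Create the newly active banks and delete those no longer active.
>    - Send $z$ through the active banks in decreasing order of $j$, and discard what comes out.
>
> *Output:* the span $V$ of the columns of $Z$ and the vectors $\operatorname{Re}c,\operatorname{Im}c$ of all current units.

The output has dimension at most $\ell=4k+2(q-2)p$, and the memory is $O(d\ell)$ numbers. A unit needs $O(d)$ operations per vector. Steps 2 and 3 run at most once per $2k$ points, so the amortized time is $O(d\ell)$ per point. The error is bounded by the following theorem, which we prove in Subsection 3.1.

**Theorem 1.** For every stream and every $\varepsilon\in(0,1)$, Algorithm 2 stores $O(d\ell)$ numbers and outputs a subspace $V$ of dimension at most $\ell=O(kq^3\log q)$. With probability at least $1-\varepsilon^k$,
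$$\mathrm{err}(V)\le(1+\varepsilon)\,\mathrm{OPT}_k .$$

The algorithm does not use $n$, so the theorem applies to each prefix of the stream. We have not optimized the constant in $p$. The approximation factor can also be removed altogether.

**Corollary 1.** For $d\ge8k$, one pass with $O(d\ell)$ numbers, where $\ell=O(k\log^3(d/k)\log\log(d/k))$, gives a subspace of dimension at most $\ell$ with $\mathrm{err}(V)\le\mathrm{OPT}_k$, with probability at least $1-(k/d)^{2k}$.

*Proof.* Apply Theorem 1 with rank $2k$ and $\varepsilon=k/d$, and use $\mathrm{OPT}_{2k}\le\frac{d-2k}{d-k}\mathrm{OPT}_k\le(1-k/d)\mathrm{OPT}_k$. ∎

The saving does not come from storing exact real numbers. In Appendix D we prove the following, where, as in streaming lower bounds, we count the bits carried from one point to the next.

**Proposition 1.** Suppose $\|x_t\|\le1$ for all $t$, and a bound $N\ge\max(n,d,1/\varepsilon)$ is given. A rounded version of Algorithm 2 stores $O(d\ell\log N)$ bits and achieves $\mathrm{err}(V)\le(1+\varepsilon)\mathrm{OPT}_k+1/N$ with probability at least $1-\varepsilon^k$.

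### 3.1 Proof of Theorem 1

From now on, $Z$ and $F$ denote final values. We begin with the usual guarantee of Frequent Directions.

**Lemma 2** (Ghashami et al., 2016). The emitted vectors have covariance $D=A-ZZ^\top$, and $F=\operatorname{tr}D\le2\,\mathrm{OPT}_k$.

*Proof.* Step 2 removes from $ZZ^\top$ exactly the covariance of the vectors then emitted. This covariance has norm at most $\theta$ and trace at least $2k\theta$. Summing over all executions gives $\|D\|_{(k)}\le F/2$. By Lemma 1, $F-\mathrm{OPT}_k\le F/2$. ∎

Next, consider one unit receiving a fixed sequence $z_1,\dots,z_m$ with covariance $E$. Steps 4 and 5 multiply the matrix $[c,z]$ on the right by the unitary matrix
$$\frac1{\omega'}\begin{pmatrix}\omega&-\bar y\\ y&\omega\end{pmatrix},$$
which preserves $cc^*+zz^*$. Hence, if $E_{\rm out}$ is the covariance of the vectors passed on, the final $c$ satisfies
$$E=cc^*+E_{\rm out}.\tag{1}$$

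We would like the unit to freeze, since it then retains a definite amount of variance. For $\eta\in\mathbb C$, define
$$B(\eta)=e^{\eta z_mz_m^*}\cdots e^{\eta z_1z_1^*},\qquad H(\eta)=B(\eta)^*B(\eta)-I .$$
When $\operatorname{Re}\eta\ge0$, no factor shortens any vector, so $H(\eta)\succeq0$. Until the unit freezes, the vector $g+\eta\omega c$ follows the exponential form of Oja's update, without normalization. The next lemma, proved in Appendix A, shows that it cannot grow much without freezing the unit.

**Lemma 3.** If the unit is not frozen at the end, then
$$g^\top H(\eta)g\le\frac{8|\eta|^2}{\alpha}\,g^\top Eg .$$

The key lemma says that large growth occurs for many complex steps, whatever the order of the input. We prove it in Appendix B. The set of steps it provides need not meet the real axis, which is why the algorithm draws $\eta$ from the plane.

**Lemma 4.** Suppose that
$$\|E\|_{(k)}\ge\kappa\quad\text{and}\quad\operatorname{tr}E\le2^{q-2}\kappa.\tag{2}$$
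Then the set of $\eta$ with $|\eta|<2r$, $\operatorname{Re}\eta>0$ and $\operatorname{tr}H(\eta)\ge k(e^{4q}-1)$ has area at least $r^2/(2q)$.

Define the *credit* $G$ of the unit to be $\alpha/(8r^2)$ if it is frozen at the end, and $0$ otherwise. As $|\eta|^2\le8r^2$ and $\alpha\le2r$, we have $G\le\|c\|^2$ and $4rG\in[0,1]$. Lemmas 3 and 4 give the following, proved in Appendix C.

**Lemma 5.** Under (2), $\ \mathbb E[4rG]\ge\mu:=1/(768\,q\ln(32q))$.

We now return to the cascade. If $F=0$, the error is zero, so assume $F>0$. The emitted vectors and the lifetimes of the banks are deterministic. List the units that exist at the end in the order in which a vector visits them. We reveal their random choices in this order, which need not be the order of their creation.

Consider a listed unit in bank $j$, and let $\kappa=2^j$. This bank has been active ever since the counter first exceeded $\kappa$. The vectors emitted before then have a covariance $D_j$ with $\operatorname{tr}D_j\le\kappa$. Every unit that has ever preceded our unit was created no earlier than it and still exists at the end. Therefore the entire input of our unit is determined by the units earlier in the list.

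Let $S'$ be the sum of $ZZ^\top$ and the final matrices $cc^*$ of those earlier units. By (1), the input covariance $E$ of our unit satisfies
$$A-S'=D_j+E .$$
Using Lemma 1 and the fact that bank $j$ is active, we get
$$\|E\|_{(k)}\ge\Delta(S')-\kappa,\qquad\operatorname{tr}E\le F\le2^{q-2}\kappa.\tag{3}$$
Call $\Delta(S')$ the deficit before the unit. The unit lowers it by $\|c\|^2$, and (2) holds whenever it exceeds $2\kappa$.

Say that bank $j$ *fails* if the deficit is at most $4\kappa$ before it and more than $2\kappa$ after it. For its $i$-th unit, let $\xi_i=4rG_i$ if the deficit before that unit exceeds $2\kappa$, and let $\xi_i=1$ otherwise. Then $\xi_i\in[0,1]$, and by Lemma 5 its mean given the earlier units is at least $\mu$. Since $e^{-\xi}\le1-(1-1/e)\xi$ on $[0,1]$, Markov's inequality gives
$$\Pr\Big[\sum_{i=1}^p\xi_i\le p\mu/2\Big]\le e^{p\mu/2-(1-1/e)p\mu}\le e^{-p\mu/8}\le e^{-16qk},$$
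where we used $p\mu\ge130qk$.

If the bank fails, the deficit exceeds $2\kappa$ throughout the bank and drops by less than $2\kappa$ in total. In that case
$$\sum_i\xi_i\le4r\sum_i\|c_i\|^2<8r\kappa=64qk\le p\mu/2 .$$
So the probability that any of the $q-2$ final banks fails is at most $qe^{-16qk}\le\varepsilon^k$.

Suppose none fails. The highest active bank $j_1$ satisfies $F\le2^{j_1+1}$, and the deficit before it is at most $F$. By induction, the deficit after each active bank $j$ is at most $2^{j+1}$. The lowest active bank $j_0$ satisfies $F>2^{j_0+q-3}$. By Lemma 2, the final deficit is at most
$$2^{j_0+1}<2^{4-q}F\le\varepsilon F/2\le\varepsilon\,\mathrm{OPT}_k .$$
The second part of Lemma 1 completes the proof. ∎

## 4 Online Embedding

In online PCA, the algorithm must output $y_t\in\mathbb R^\ell$ before it sees $x_{t+1}$, and cannot revise it later. Following Karnin and Liberty (2015) and Braverman et al. (2020), we let a single linear map reconstruct $X$ from $Y=[y_1,\dots,y_n]$ at the end.

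**Theorem 2.** For any $\varepsilon\in(0,1)$ and $\delta>0$, there is an online algorithm with $\ell=O(kq^3\log q)$ that stores $O(d\ell)$ real numbers and maintains a matrix $\Phi\in\mathbb R^{d\times\ell}$ such that, with probability at least $1-\varepsilon^k$,
$$\|X-\Phi Y\|_F\le\sqrt{(1+\varepsilon)\mathrm{OPT}_k}+\delta .$$

Neither the dimension nor the memory depends on $\delta$. This theorem assumes exact arithmetic, and $\Phi$ need not be an isometry, which Boutsidis et al. (2015) require.

### 4.1 Proof of Theorem 2

We may assume $\ell\le d$, as otherwise we output $x_t$ itself. Run Algorithm 2. After point $t$, let $C_t\in\mathbb R^{d\times\ell}$ consist of the columns of $Z$ and all vectors $\operatorname{Re}c,\operatorname{Im}c$, padded with zeros, and let $C_0=0$. Then $C_tC_t^\top$ is the real part of $ZZ^\top+\sum cc^*$. Each operation of the algorithm conserves or discards covariance, so
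$$C_tC_t^\top\preceq W_tW_t^\top,\qquad\text{where }W_t=[C_{t-1},x_t].$$

It follows that $K_t=W_t^+C_t$ satisfies $\|K_t\|\le1$ and $C_t=W_tK_t$, where $W_t^+$ is the pseudoinverse. Let $J_t=(I-K_tK_t^\top)^{1/2}$ and $R_t=W_tJ_t$. Then
$$W_t=C_tK_t^\top+R_tJ_t^\top,\qquad\|R_t\|_F^2=\|W_t\|_F^2-\|C_t\|_F^2.\tag{4}$$

Add $sI$ to the top $\ell\times\ell$ block of $K_t$, and then multiply both $K_t$ and $J_t$ by $1-s$. Call the results $\tilde K_t,\tilde J_t$, and note that $\|[\tilde K_t,\tilde J_t]\|\le1$. Choose a small $s>0$ such that the top block $M_t$ of $\tilde K_t$ is invertible, and the first identity in (4) holds for $\tilde K_t,\tilde J_t$ up to Frobenius error $\delta2^{-t}$. Let $m_t^\top$ be the last row of $\tilde K_t$. The algorithm maintains $T_t=M_1\cdots M_t$ and outputs
$$y_t=(T_t^\top)^{-1}m_t .$$

Let $Q_t=[y_1,\dots,y_t]^\top T_t$ and $\hat Q_t=\operatorname{diag}(Q_{t-1},1)$, so that $Q_t=\hat Q_t\tilde K_t$. Starting from an empty $P_0$, define
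$$P_t=\Big[\begin{pmatrix}P_{t-1}\\0\end{pmatrix},\ \hat Q_t\tilde J_t\Big].$$
By induction, $Q_tQ_t^\top+P_tP_t^\top\preceq I$. Since $[C_{t-1}Q_{t-1}^\top,x_t]=W_t\hat Q_t^\top$, substituting for $W_t$ at each step gives
$$\big\|X-C_nQ_n^\top-[R_1,\dots,R_n]P_n^\top\big\|_F\le\delta .$$
Take $\Phi=C_nT_n^\top$, so that $\Phi Y=C_nQ_n^\top$. Using $\|P_n\|\le1$ and (4),
$$\|X-\Phi Y\|_F\le\big(\operatorname{tr}A-\|C_n\|_F^2\big)^{1/2}+\delta .$$
The quantity in parentheses is $\mathrm{OPT}_k$ plus the final deficit, which we bounded in Subsection 3.1. ∎

## 5 Deterministic Algorithms

We now show that the saving in Theorem 1 requires randomization. The lower bound holds even for the weaker additive guarantee.

**Theorem 3.** There is a constant $C$ such that the following holds for $\varepsilon\le1/8$, $\ell\ge k$ and $d\ge C\ell/\varepsilon$. Suppose a deterministic one-pass algorithm, on every stream of at most $d$ points from $\{\pm1/\sqrt d\}^d$, outputs a subspace $V$ of dimension at most $\ell$ with
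$$\mathrm{err}(V)\le\mathrm{OPT}_k+\varepsilon\|X\|_F^2 .$$
Then it stores $\Omega(dk/\varepsilon)$ bits.

### 5.1 Proof of Theorem 3

We use the standard fact that a $d\times n$ matrix with independent uniform entries $\pm1/\sqrt d$ and $n\le d$ has $\mathbb E\|X\|^2\le C_0$, for an absolute constant $C_0$ (Vershynin, 2018, Section 4.4).

Let $b=\lfloor1/(8\varepsilon)\rfloor$ and $R=\lfloor48C_0\ell/k\rfloor+1$. A *block* is an element of $\mathcal B=\{\pm1/\sqrt d\}^{d\times k}$. The stream consists of $R$ segments $X_1,\dots,X_R$ of $b$ blocks each, so $n=Rbk\le d$ when $C$ is large enough. For a subset $\mathcal X$ of a finite cube, let $h(\mathcal X)$ be $\log_2$ of the reciprocal of its density. Suppose the algorithm stores $s$ bits, with $3s+1\le bdk/8$. We derive a contradiction.

First we find many inputs on which the output captures little variance. Fixing the states at the ends of the segments fixes $V$, and restricts the input to a product set $\mathcal X_1\times\dots\times\mathcal X_R$. For a uniformly random input, the mean of $\sum_ih(\mathcal X_i)$ is the entropy of these states, which is at most $Rs$. Also $\mathbb E\|\Pi_VX\|_F^2\le\ell\,\mathbb E\|X\|^2\le C_0\ell$. By Markov's inequality, some sequence of states satisfies
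$$\sum_ih(\mathcal X_i)\le3Rs\quad\text{and}\quad\sum_ia_i\le3C_0\ell,$$
where $a_i$ is the average of $\|\Pi_VX_i\|_F^2$ over $\mathcal X_i$.

Let $\mathcal X_i'$ consist of the members of $\mathcal X_i$ with $\|\Pi_VX_i\|_F^2\le2a_i$. Then $h(\mathcal X_i')\le h(\mathcal X_i)+1$. Every input in $\prod_i\mathcal X_i'$ produces the output $V$ and has $\|\Pi_VX\|_F^2\le6C_0\ell$.

Next we find one such input with large top eigenvalues. The set $\mathcal X_i'$ lies in the product of its $b$ projections onto single blocks. Hence one projection $\mathcal P_i\subseteq\mathcal B$ has $h(\mathcal P_i)\le h(\mathcal X_i')/b$. Let $U$ be uniform in $\mathcal B$, and let $e_i$ be its expected Hamming distance to $\mathcal P_i$. The bounded differences inequality gives
$$2^{-h(\mathcal P_i)}=\Pr[U\in\mathcal P_i]\le e^{-2e_i^2/(dk)} .$$
By concavity of the square root,
$$\frac1R\sum_ie_i\le\sqrt{\frac{dk\,(3s+1)\ln2}{2b}}\le\frac{dk}4 .$$

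So there are $U\in\mathcal B$ and $U_i\in\mathcal P_i$ with $\sum_i\operatorname{tr}(U^\top U_i)\ge Rk/2$. As $\|U\|_F^2=k$, this implies $\|\sum_iU_i\|_F^2\ge R^2k/4$. Extend each $U_i$ to a segment in $\mathcal X_i'$. For the resulting input, $\sum_iU_i/\sqrt R=XO$ for an $n\times k$ matrix $O$ with orthonormal columns, so $\|A\|_{(k)}\ge Rk/4$. Therefore
$$\mathrm{err}(V)-\mathrm{OPT}_k\ge Rk/4-6C_0\ell>Rk/8\ge\varepsilon\|X\|_F^2 ,$$
a contradiction. Hence $3s+1>bdk/8\ge dk/(128\varepsilon)$. ∎

## 6 Conclusion

The $dk/\varepsilon$ memory cost of one-pass low-rank approximation is unavoidable if the output has exactly $k$ dimensions, or if the algorithm is deterministic. When both restrictions are relaxed, the dependence on $1/\varepsilon$ becomes polylogarithmic, and nearly linear memory matches the error of offline PCA on every stream.

We do not claim that the exponent three is optimal. One logarithm in our bound pays for the growth of the iterate, one for the area of the good step sizes, and one for the number of scales. Our constants are also large, and it remains to be seen whether a short cascade is useful in practice.

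## A Proof of Lemma 3

Let $v=g+\eta\omega c$, which initially equals $g$. On input $z\ne0$, with $a=\|z\|^2$, the vector $\omega c$ increases by $yz$. So $v$ becomes
$$v'=v+\frac{e^{\eta a}-1}{a}zz^*v=e^{\eta zz^*}v .$$
This includes the case $\omega'=0$, in which $y=0$. As the unit never freezes, the final vector is $v=B(\eta)g$.

Only the component of $v$ along $z$ changes in a step, and $y=z^*v\int_0^1e^{\eta as}\,ds$. By the Cauchy–Schwarz inequality,
$$\|v'\|^2-\|v\|^2=\frac{e^{2\alpha a}-1}{a}|z^*v|^2=2\alpha|z^*v|^2\int_0^1|e^{\eta as}|^2ds\ge2\alpha|y|^2 .$$
Summing over the input gives
$$\|v\|^2-\|g\|^2\ge2\alpha\omega^2.\tag{5}$$

An unfrozen unit has $|\eta|^2\|c\|^2<\alpha$. Expanding $\|g+\eta\omega c\|^2$, we obtain
$$\|v\|^2-\|g\|^2\le\alpha\omega^2+2|\eta|\omega|g^\top c|\le\tfrac32\alpha\omega^2+\frac{2|\eta|^2}{\alpha}|g^\top c|^2.\tag{6}$$
By (5), the term $\frac32\alpha\omega^2$ is at most three quarters of the left side. Hence
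$$g^\top H(\eta)g=\|v\|^2-\|g\|^2\le\frac{8|\eta|^2}{\alpha}|g^\top c|^2 .$$
Finally, $|g^\top c|^2\le g^\top Eg$ by (1). ∎

## B Proof of Lemma 4

Let the columns of $U\in\mathbb C^{d\times k}$ be orthonormal top eigenvectors of $E$, and define
$$f(\eta)=\det(U^*B(\eta)U),\qquad u(\eta)=\frac1k\ln|f(\eta)| .$$
The function $f$ is entire, with $f(0)=1$ and $f'(0)=\operatorname{tr}(U^*EU)\ge\kappa$. So $u$ is subharmonic. In particular, it obeys the maximum principle, and its value at the center of a disc is at most its average over the disc.

Let $\pi_k(M)$ be the product of the $k$ largest singular values of $M$. This is the norm of the $k$-th exterior power of $M$, so it is submultiplicative, and $|f(\eta)|\le\pi_k(B(\eta))$. The singular values of $e^{\eta zz^*}$ are $e^{\|z\|^2\operatorname{Re}\eta},1,\dots,1$. Thus (2) gives
$$u(\eta)\le\frac{2^{q-2}\kappa}{k}\max(\operatorname{Re}\eta,0).\tag{7}$$

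Let $\Omega=\{\eta:|\eta|<2r,\ u(\eta)>2q\}$. On $\Omega$ we have $\operatorname{Re}\eta>0$ by (7), so all singular values of $B(\eta)$ are at least $1$. The top $k$ have product at least $e^{2qk}$, so the AM–GM inequality gives $\operatorname{tr}H(\eta)\ge k(e^{4q}-1)$. It therefore suffices to show that $\Omega$ has area at least $r^2/(2q)$.

First, we find one point where $u$ is large. Let $M=\max_{|\eta|\le r}u(\eta)\ge0$. On the half-disc $\{|\eta|\le r,\ \operatorname{Re}\eta\ge0\}$, the function $\operatorname{Re}\frac{2\eta}{r+\eta}$ is harmonic. It equals $1$ on the arc, and it is nonnegative on the diameter, where $u\le0$ by (7). The maximum principle gives
$$u(x)\le\frac{2Mx}{r+x}\qquad\text{for }0<x<r .$$
Dividing by $x$ and letting $x\to0$, we get $\kappa/k\le2M/r$. That is, $M\ge4q$.

Next, we pass from one point to a set of large area. Define
$$m_j=2^{j+1}q,\qquad\rho_j=\min\big(2r,\ \inf\{|\eta|:u(\eta)\ge m_j\}\big).$$
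The radii $\rho_j$ are nondecreasing, and we have just shown that $\rho_1\le r$. By (7), $u<2^{q+2}q=m_{q+1}$ when $|\eta|<2r$, so $\rho_{q+1}=2r$. For $1\le j\le q$, let
$$s_j=\rho_{j+1}-\rho_j,\qquad\Omega_j=\{\eta:|\eta|<2r,\ m_{j-1}<u(\eta)<m_{j+1}\}\subseteq\Omega .$$

We claim that $\operatorname{area}(\Omega_j)\ge s_j^2$. Assume $s_j>0$. Then $\rho_j<2r$, and since $\{u\ge m_j\}$ is closed, there is a point $\eta_j$ with $|\eta_j|=\rho_j$ and $u(\eta_j)\ge m_j$. The open disc of radius $s_j$ around $\eta_j$ lies in $\{|\eta|<\rho_{j+1}\}$, where $u<2m_j$. On the part of this disc outside $\Omega_j$, we have $u\le m_j/2$. Averaging over the disc,
$$m_j\le\frac{m_j}2+\frac{3m_j}2\cdot\frac{\operatorname{area}(\Omega_j)}{\pi s_j^2}.$$
So $\operatorname{area}(\Omega_j)\ge\pi s_j^2/3\ge s_j^2$, as claimed.

Each point lies in at most two of the sets $\Omega_j$, and $\sum_js_j\ge r$. By the Cauchy–Schwarz inequality,
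$$2\operatorname{area}(\Omega)\ge\sum_{j=1}^qs_j^2\ge\frac{r^2}q .\qquad∎$$

## C Proof of Lemma 5

Remove from the set in Lemma 4 the points with $\operatorname{Re}\eta<r/(16q)$. They have area at most $r^2/(4q)$, so the remaining set $\Omega'$ has area at least $r^2/(4q)$.

Fix $\eta\in\Omega'$ and write $H=H(\eta)$. The variable $g^\top Hg=g^\top(\operatorname{Re}H)g$ is nonnegative. Its mean is $\operatorname{tr}H$, and its variance is at most $2\|\operatorname{Re}H\|_F^2\le2(\operatorname{tr}H)^2$. By the Paley–Zygmund inequality, $g^\top Hg\ge\frac12\operatorname{tr}H$ with probability at least $1/12$. By Markov's inequality, $g^\top Eg>24\operatorname{tr}E$ with probability at most $1/24$. So with probability at least $1/24$ we have both
$$g^\top Hg\ge\tfrac12\operatorname{tr}H\ge\tfrac k2(e^{4q}-1)\tag{8}$$
and
$$\frac{8|\eta|^2}{\alpha}g^\top Eg\le8\cdot64qr\cdot24\cdot2^{q-2}\kappa=24576\,kq^22^q.\tag{9}$$

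For $q\ge6$, the right side of (8) is more than $200$ times the right side of (9). By Lemma 3, the unit must then freeze.

The density of $\eta$ on $\Omega'$ is $1/(4r\alpha\ln(32q))$, and a frozen unit has $4rG=\alpha/(2r)$. Hence
$$\mathbb E[4rG]\ge\frac1{24}\cdot\frac{\operatorname{area}(\Omega')}{8r^2\ln(32q)}\ge\frac1{768\,q\ln(32q)} .\qquad∎$$

## D Proof of Proposition 1

We may assume that $\ell\le d$ and that $N$ exceeds a large constant. Let $\nu=N^{-3}$, and let $\tau=N^{-C_1}$ for a large constant $C_1$. We change the algorithm in three ways.

1. Banks with $2^j<1/(8N)$ are never created.
2. The counter starts at $\nu$ and is rounded up to a multiple of $\tau$ after each addition.
3. The real and imaginary parts of $\eta$, $\omega$ and the entries of $c$ and $Z$ are rounded toward zero to multiples of $\tau$ whenever they are stored. A unit tests for freezing before it rounds, and a frozen unit drops $\omega$.

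Call a quantity *negligible* if its norm is at most $\tau N^{O(1)}$, with an exponent independent of $C_1$. There are $N^{O(1)}$ roundings in total. We choose $C_1$ so that each negligible quantity below is at most $\nu$.

First, we bound the stored numbers and the rounding errors, by induction over the operations. In every unit, $r$, $\alpha$ and $|\eta|$ lie between $N^{-O(1)}$ and $N^{O(1)}$. The exact operations conserve covariance, so $\|Z\|_F^2$, $\|c\|^2$ and the squared norms of all transmitted vectors are at most $n+1$. Each rounding thus changes $ZZ^\top$ or $cc^*$ negligibly, and Lemma 2 and (1) hold up to negligible errors.

Suppose that (5) holds up to a negligible error before a step that does not freeze the unit. The exact step preserves this, and (6) then gives $\omega\le N^{O(1)}$. Rounding therefore changes $v=g+\eta\omega c$ and both sides of (5) negligibly, which continues the induction. In particular, every stored number needs $O(\log N)$ bits.

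Next, we check Lemma 5. Let $\eta$ be the step that was drawn and $\tilde\eta$ the stored one. Since
$$e^{\tilde\eta zz^*}=e^{\eta zz^*}e^{(\tilde\eta-\eta)zz^*},$$
each update of a unit that never freezes is an exact update with step $\eta$, preceded and followed by negligible changes to $v$. The inverse of every partial product of $B(\eta)$ has norm at most $1$. So the final vector is $v=B(\eta)(g+w)$ for a negligible $w$. Under (8),
$$\|v\|^2-\|g+w\|^2=\|H^{1/2}(g+w)\|^2\ge(2^{-1/2}-\|w\|)^2\operatorname{tr}H\ge\tfrac14\operatorname{tr}H .$$
On the other hand, (1), (5) and (6) bound the left side by the right side of (9) plus a negligible term. These bounds are incompatible because of the factor $200$ in Appendix C. So Lemma 5 holds unchanged, and $G\le\|c\|^2$ holds up to a negligible error.

Finally, we repeat the argument of Subsection 3.1 with $\Delta-\nu$ in place of $\Delta$. The counter exceeds the total emitted mass by between $\nu$ and $2\nu$, so (2) holds whenever $\Delta-\nu>2\kappa$. A failing bank has $\sum_i\xi_i\le64qk+1\le p\mu/2$, so the failure probability is unchanged.

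Suppose no bank fails. If the first change omits none of the banks active at the end, the final deficit is at most $\varepsilon\,\mathrm{OPT}_k+O(\nu)$. Otherwise, either the lowest bank has $2^j<1/(4N)$, or there is no bank and the emitted mass is below $1/(4N)$. In both cases the final deficit is at most $1/(2N)+O(\nu)$. The retained matrix satisfies $S\preceq A$ up to a negligible error, so the proof of Lemma 1 gives $\mathrm{err}(V)\le(1+\varepsilon)\mathrm{OPT}_k+1/N$. ∎
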